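\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\sH}{\mathscr H}
\newcommand{\sX}{\mathscr X}
\newcommand{\sV}{\mathscr V}
\newcommand{\Hs}{\mathsf H}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\eps}{\varepsilon}

\title[The Stefan problem with small surface tension]{The cost of controlling the Stefan problem\\ as the surface tension vanishes}
\author{Claude}
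\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the one-phase Stefan problem with surface tension $\sigma$ in a periodic slab of dimension $d\geq2$. The control is bounded and acts on an arbitrary set $\omega$ of positive measure. For $0<T,\sigma\leq1$, we prove that compatible data of Sobolev norm at most $\sigma^Ce^{-C/T}$ can be steered to the flat equilibrium in time $T$, at a cost at most $\exp(C/T+C/\sqrt{\sigma T})$. The smallness condition is thus polynomial in $\sigma$, although the cost is exponential. If $\omega$ is at distance $\ell>0$ from the interface, both terms of the exponent have the optimal order. If moreover $\omega$ is a horizontal layer, the logarithm of the cost for arbitrarily small data is equivalent to $2(\ell/3)^{3/2}/\sqrt{\sigma T}$ as $\sigma/T\to0$. This sharpens a theorem of Geshkovski and Maity, which concerns $d=2$, open sets $\omega$ and a fixed $\sigma$. The main step is the construction of exponentially large controls whose effect near the interface is much smaller.
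\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

{\small\noindent\textbf{AMS Subject Classification.} 93B05, 35R35, 35B25, 93C20.}

\section{Introduction and main results}

When a liquid touches its own solid, the interface between them moves as the solid melts or grows. The Stefan problem couples this motion with heat conduction in the liquid. Surface tension enters through the Gibbs--Thomson law, which ties the melting temperature to the curvature of the interface. Its coefficient $\sigma$ is usually very small, but near equilibrium it is the only mechanism that damps short ripples. Geshkovski and Maity \cite{GM} proved that, for each $\sigma>0$, a localized heat source can bring small perturbations of a flat two-dimensional configuration exactly to rest. We determine the price of doing so when $\sigma$ is small.

\subsection{Setup}
Let $d\geq2$, $\T=\R/2\pi\Z$ and $\Omega=\T^{d-1}\times(-1,1)$. Points are written $x=(x',x_d)$, and $\nabla'$, $\Delta'$ act on $x'$. At time $t$ the liquid and the interface are
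\[
\Omega(t)=\{-1<z_d<1+h(t,z')\},\qquad \Gamma(t)=\{z_d=1+h(t,z')\}.
\]
The temperature $\varrho$ and the height $h$ solve
\begin{equation}\label{stefan}
\begin{cases}
\partial_t\varrho-\Delta\varrho=u1_\omega&\text{in }\Omega(t),\\
\partial_th+\partial_d\varrho-\nabla'h\cdot\nabla'\varrho=0&\text{on }\Gamma(t),\\
\varrho=0&\text{on }\{z_d=-1\},\\
\varrho=-\sigma\kappa(h)&\text{on }\Gamma(t),\\
(\varrho,h)|_{t=0}=(\varrho^0,h^0),
\end{cases}
\qquad \kappa(h)=\nabla'\cdot\frac{\nabla'h}{\sqrt{1+|\nabla'h|^2}},
\end{equation}
where $u$ is the control and $\omega\subset\Omega$.

Fix $s=\lceil d/2\rceil-1$, so that $s=0$ when $d=2$. A datum is \emph{admissible} if $h^0>-2$, if it satisfies the third and fourth equations of \eqref{stefan}, and if
\[
\mathcal E_0:=\|\varrho^0\|_{H^{s+1}(\Omega(0))}+\|h^0\|_{H^{s+5/2}(\T^{d-1})}<\infty .
\]
A \emph{strong solution} on $[0,T]$ is a solution with $h>-2$ and the following regularity. First,
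\begin{equation}\label{Eh}
h\in\E_h:=L^2_tH^{s+7/2}\cap H^1_tH^{s+1}\cap C^0_tH^{s+5/2}.
\end{equation}
Second, $\varrho\in L^\infty_tH^1\cap L^2_tH^2$ and $\partial_t\varrho\in L^2_tL^2$ in the moving domain. Third, in some layer $1-\eps<x_d<1$, the function $\varrho(t,x',x_d+h(t,x'))$ and its $x'$-derivatives of order at most $s$ have this same regularity. The third condition is redundant when $d=2$. We say that $u$ \emph{steers the datum to rest in time $T$} if there is a strong solution with $\varrho(T)=0$ and $h(T)=0$.

\subsection{Main results}
Set
\[
\Xi=\Xi(T,\sigma):=\frac1T+\frac1{\sqrt{\sigma T}}.
\]

\begin{theorem}\label{main}
Let $d\geq2$, $\sigma_0\geq1$, and let $\omega\subset\Omega$ be measurable with positive measure. There is $C=C(d,\omega,\sigma_0)$ with the following property. For all $T\in(0,1]$ and $\sigma\in(0,\sigma_0]$, every admissible datum with
\begin{equation}\label{radius}
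\mathcal E_0\leq(\sigma/\sigma_0)^Ce^{-C/T}
\end{equation}
is steered to rest in time $T$ by a control such that
\begin{equation}\label{cost}
\|u\|_{L^\infty((0,T)\times\omega)}\leq\exp\Big(\frac CT+\frac C{\sqrt{\sigma T}}\Big)\,\mathcal E_0 .
\end{equation}
The corresponding strong solution is unique, and $\|h\|_{\E_h}\leq(\sigma_0/\sigma)^Ce^{C/T}\mathcal E_0$.
\end{theorem}

For $d=2$ the admissible data are those of \cite[Theorem 1.1]{GM}. That theorem follows by taking $\omega$ open and, if $T>1$, switching the control off at time $1$. Note that the right-hand side of \eqref{cost} can be exponentially large under \eqref{radius}.

To state the optimality of \eqref{cost}, define the \emph{local cost} $\K(T,\sigma)$ as the infimum of the numbers $K$ with the following property: for some $r>0$, every admissible datum with $\mathcal E_0\leq r$ is steered to rest in time $T$ by a control with $\|u\|_{L^2((0,T)\times\omega)}\leq K\mathcal E_0$.

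\begin{theorem}\label{sharp}
In the setting of Theorem \ref{main}, suppose that $\ell:=\operatorname{dist}(\omega,\{x_d=1\})>0$.
\begin{enumerate}
\item There are $c,C>0$, depending on $d,\omega,\sigma_0$, such that
\[
c\,\Xi\leq\log\K(T,\sigma)\leq C\,\Xi\qquad\text{whenever }\Xi\geq C.
\]
\item As $\sigma/T\to0$ with $T\in(0,1]$,
\[
\liminf\sqrt{\sigma T}\,\log\K(T,\sigma)\geq2(\ell/3)^{3/2}.
\]
\item If $\omega$ contains a layer $\T^{d-1}\times(1-\ell',1-\ell)$ with $\ell'>\ell$, then, in the same regime,
\[
\lim\sqrt{\sigma T}\,\log\K(T,\sigma)=2(\ell/3)^{3/2}.
\]
\end{enumerate}
\end{theorem}

Both proofs go through the linearization at rest,
\begin{equation}\label{linear}
\begin{cases}
\partial_ty-\Delta y=u1_\omega&\text{in }\Omega,\\
\partial_th+\partial_dy=0&\text{on }\{x_d=1\},\\
y=0&\text{on }\{x_d=-1\},\\
y=-\sigma\Delta'h&\text{on }\{x_d=1\}.
\end{cases}
\end{equation}
This is the linear system of \cite{GM}, up to the sign of $h$. For $d=2$, Theorem \ref{sharp} also holds for the best constant in the linear result \cite[Theorem 1.2]{GM}; see Remark \ref{remlin}.

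\subsection{Strategy of proof}\

\smallskip\noindent\textit{\textbf{Part 1.} The slow modes.}
A ripple of frequency $n$, with $1\ll|n|\ll1/\sigma$, decays at a rate close to $\sigma|n|^3$. A source at depth $\ell$ acts on it through a factor close to $e^{-\ell|n|}$. The exponent in Theorem \ref{sharp} comes from
\begin{equation}\label{airy}
\max_{\xi\geq0}\,(\ell\xi-\sigma T\xi^3)=\frac{2(\ell/3)^{3/2}}{\sqrt{\sigma T}}.
\end{equation}

\smallskip\noindent\textit{\textbf{Part 2.} Keeping the control small near the interface.}
Removing all modes with eigenvalue at most $\Lambda$ costs $e^{CR}$, where $R=\sqrt\Lambda+(\Lambda/\sigma)^{1/3}$. We show that the control can be chosen so that, in a layer of width $1/R$ along the interface, the temperature is only of size $R^Ce^{C\sqrt\Lambda}$. The second bound is polynomial in $1/\sigma$. It follows by duality from a spectral inequality for sums of eigenfunctions \emph{and heat kernels}.

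\smallskip\noindent\textit{\textbf{Part 3.} The nonlinear iteration.}
We flatten the interface by a map which is the identity outside a layer of width comparable to $1/\Xi$. The nonlinear terms then see only the smaller of the two bounds. We remove more and more modes on successive time intervals. The lengths of these intervals follow two geometric scales, one for each term of $\Xi$.

\smallskip\noindent\textit{\textbf{Part 4.} Optimality.}
The lower bounds come from testing \eqref{linear} against one slow mode and against a heat kernel. For a layer, we reach the value \eqref{airy} by letting surface tension act for almost the whole time before using the control.

\subsection{Outline}
Section \ref{s2} discusses earlier work and the scope of the results. Section \ref{s3} studies the linear semigroup, and Section \ref{s4} carries out Part 2. Theorems \ref{main} and \ref{sharp} are proved in Sections \ref{s5} and \ref{s6}. Section \ref{s7} lists open questions.

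\subsection{Notation}
From now on $T\leq1$ and $\sigma\leq\sigma_0$. Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $d,\omega,\sigma_0$. The width of the layer is a parameter
\[
0<\delta\leq\min(\sqrt\sigma,1/8),
\]
so constants and powers of $1/\sigma$ are bounded by $\delta^{-C}$. Controls are extended by zero. Spaces of time-dependent functions are taken over $(0,1)$ unless another interval is indicated.

\section{Discussion}\label{s2}

\subsection{Previous work}
The closest work is \cite{GM}, where the radius and the cost depend on $\sigma$ in an unspecified way. We borrow from it the Fourier decomposition and the inner product which makes the nonzero modes self-adjoint. The decay rate used there is $\min(\sigma/2,1)n^2$, which produces an exponent of order at least $1/(\sigma T)$. The cubic rate is the classical one of Mullins and Sekerka \cite{MS}. For the control of one-dimensional Stefan problems, where curvature plays no role, see \cite{AFLS,BFS}. For well-posedness and the limit $\sigma\to0$ without control, see \cite{EPS,HS}.

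Control costs in singular limits have been studied for vanishing viscosity \cite{CG} and vanishing dispersion \cite{GG}. The constant $2/(3\sqrt3)$ in \eqref{airy} also appears in the recent sharp decay estimate for the cost of a linear KdV equation \cite{KdV}. For the heat equation, controllability from measurable sets is proved in \cite{AEWZ}, and from still smaller sets in \cite{GLMO}.

Several of our tools are known. Alternating low-frequency control with dissipation is the method of Lebeau and Robbiano \cite{LR}. Nonlinear time iterations go back to \cite{LTT}, and the Newton-like form that we adapt can be found in \cite{ACU,Mar}. Applied directly, these arguments give a radius equal to a negative power of the cost, which here is exponentially small. We avoid this by Proposition \ref{bi}, whose proof uses duality and propagation of smallness in the manner of quantitative Runge approximation \cite{RS}. Lower bounds obtained from heat kernels are standard; see \cite{Mil}.

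\subsection{The case $\sigma=0$}
It is asked in \cite[Section 2.2]{GM} whether \eqref{linear} is null-controllable when $\sigma=0$. It is not, if $\ell>0$. For $n\neq0$ let $\zeta=e^{-in\cdot x'}\sinh(|n|(1+x_d))/\sinh(2|n|)$. Green's formula gives
\[
\frac{d}{dt}\Big(\int_\Omega y\zeta+\int_{\{x_d=1\}}h\zeta\Big)=\int_\omega u\zeta ,
\]
a linear form of Richardson's moment identity \cite{Ric}. Hence $(0,h^0)$ can be steered to zero only if the Fourier coefficients of $h^0$ are $O(e^{-\ell|n|})$. Theorem \ref{sharp} measures how this obstruction emerges as $\sigma\to0$.

\subsection{Scope}
\begin{remark}
Theorem \ref{sharp} concerns arbitrarily small data. It shows that the order of the exponent in \eqref{cost} cannot be lowered on any ball. We do not claim that the constant $2(\ell/3)^{3/2}$ is attained on the whole ball \eqref{radius}, nor that the radius \eqref{radius} is optimal.
\end{remark}

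\section{The linear semigroup}\label{s3}

\subsection{Functional setting}
Let $e_n(x')=(2\pi)^{-(d-1)/2}e^{in\cdot x'}$ for $n\in\Z^{d-1}$, and expand $X=(y,h)$ as $\sum_n(y_n,h_n)e_n$. On $L^2(-1,1)\times\mathbb C$ we use the norms
\[
\|(y,h)\|_n^2=\|y\|_{L^2}^2+\sigma|n|^2|h|^2\quad(n\neq0),\qquad
\|(y,h)\|_0^2=\|y\|_{L^2}^2+|m|^2,
\]
where $m=h+\int_{-1}^1\frac{1+x}2\,y(x)\,dx$. The form
\[
\mathfrak a_n(y,h)=\|y'\|_{L^2}^2+|n|^2\|y\|_{L^2}^2,\qquad y\in H^1,\quad y(-1)=0,\quad y(1)=\sigma|n|^2h,
\]
is closed, and its domain is dense and compactly embedded. An integration by parts shows that the associated self-adjoint operator is
\[
\A_n(y,h)=(-y''+|n|^2y,\ y'(1)),
\]
defined when in addition $y\in H^2$. In the coordinates $(y,m)$, the operator $\A_0$ is the direct sum of the Dirichlet operator $-\partial_x^2$ and $0$.

Thus $\A=\bigoplus\A_n$ is self-adjoint and nonnegative on $\sH=L^2(\Omega)\times H^1(\T^{d-1})$, with $\|X\|_\sH^2=\sum\|(y_n,h_n)\|_n^2$. System \eqref{linear} reads $\dot X+\A X=(u,0)$. We have
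\begin{equation}\label{Hnorm}
c\big(\|y\|_{L^2}+\sqrt\sigma\|h\|_{H^1}\big)\leq\|X\|_\sH\leq C\big(\|y\|_{L^2}+\|h\|_{H^1}\big).
\end{equation}

Let $\lambda_{n,0}\leq\lambda_{n,1}\leq\dots$ be the eigenvalues of $\A_n$. For $n\neq0$, choose real orthonormal eigenvectors $(\varphi_{n,k},\varphi_{n,k}(1)/(\sigma|n|^2))$ depending only on $|n|$. For $n=0$, set $\varphi_{0,0}=(1+x)/2$ and $\varphi_{0,k}=\sin(k\pi(1+x)/2)$ for $k\geq1$. In all cases,
\begin{equation}\label{ode}
\varphi_{n,k}''=(|n|^2-\lambda_{n,k})\varphi_{n,k},\qquad\varphi_{n,k}(-1)=0,\qquad\|\varphi_{n,k}\|_{H^1}^2\leq2+\lambda_{n,k}.
\end{equation}
Write $\alpha=(n,k)$ and $\zeta_\alpha=\varphi_{n,k}(x_d)e_n(x')$. The coordinates of $X$ in the resulting orthonormal eigenbasis of $\A$ are
\[
c_\alpha(X)=\int_{-1}^1y_n\varphi_{n,k}\,dx+h_n\varphi_{n,k}(1).
\]
Along solutions of \eqref{linear} they satisfy
\begin{equation}\label{moment}
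\frac{d}{dt}\big(e^{\lambda_\alpha t}c_\alpha(X(t))\big)=e^{\lambda_\alpha t}\int_\omega u(t)\,\overline{\zeta_\alpha}\,dx .
\end{equation}

\subsection{The spectrum}
\begin{lemma}\label{spec}
We have $\lambda_{n,k}\geq|n|^2+k^2$ for $k\geq1$, and
\[
\frac{\sigma|n|^3}{1+\sigma|n|}\leq\lambda_{n,0}\leq\sigma|n|^3\coth(2|n|)\qquad(n\neq0).
\]
\end{lemma}

\begin{proof}
The first claim is explicit for $n=0$. For $n\neq0$, the restriction of $\mathfrak a_n$ to the hyperplane $y(1)=0$ has eigenvalues $|n|^2+k^2\pi^2/4$, $k\geq1$, and the claim follows from the min-max principle.

In the form domain, $|y(1)|^2\leq2\|y\|\|y'\|\leq\mathfrak a_n/|n|$. Therefore
\[
\|(y,h)\|_n^2=\|y\|^2+\frac{|y(1)|^2}{\sigma|n|^2}\leq\Big(\frac1{|n|^2}+\frac1{\sigma|n|^3}\Big)\mathfrak a_n(y,h),
\]
which is the lower bound. For the upper bound take $y=\sinh(|n|(1+x))$, for which $\mathfrak a_n=|n|\coth(2|n|)\,y(1)^2$.
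\end{proof}

For $\Lambda\geq1$ put
\[
R=R(\Lambda):=\sqrt\Lambda+(\Lambda/\sigma)^{1/3}.
\]
By Lemma \ref{spec}, $\lambda_{n,k}\leq\Lambda$ implies $|n|\leq2R$ and $k\leq\sqrt\Lambda$. There are thus at most $CR^d$ such indices. In the next inequality it matters that the coefficient of $|n|(1-x)$ is exactly one.

\begin{lemma}\label{mode}
Let $I\subset(-1,1)$ be an interval of positive length. There is $C=C(I,\sigma_0)$ such that, for all $\Lambda\geq1$, all $n$ and all $\psi=\sum_{k:\lambda_{n,k}\leq\Lambda}b_k\varphi_{n,k}$,
\[
\max_k|b_k|\leq\sigma^{-1/2}e^{C\sqrt\Lambda}\int_Ie^{|n|(1-x)}|\psi(x)|\,dx .
\]
\end{lemma}

\begin{proof}
\textbf{Case 1: $|n|^2\leq\Lambda$.} We use the Tur\'an--Nazarov inequality \cite{Naz}. It states that, for $P(x)=\sum_{j=1}^N\gamma_je^{z_jx}$ with complex $\gamma_j,z_j$ and for $F\subset[-1,1]$ of positive measure,
\[
\sup_{[-1,1]}|P|\leq e^{2\max_j|\operatorname{Re}z_j|}\,(C/|F|)^{N-1}\sup_F|P|,
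\]
with $C$ absolute. By \eqref{ode}, $\psi$ is such a sum with $N\leq2\sqrt\Lambda+2$ and $|\operatorname{Re}z_j|\leq\sqrt\Lambda$. If one of the $\varphi_{n,k}$ is affine, $\psi$ is a uniform limit of such sums. Let $F$ be the part of $I$ where $|\psi|$ is at most twice its mean. Then $|F|\geq|I|/2$, and so
\[
\sup_{[-1,1]}|\psi|\leq e^{C\sqrt\Lambda}\int_I|\psi| .
\]
For $n\neq0$ we conclude from $\sum|b_k|^2=\|\psi\|^2+|\psi(1)|^2/(\sigma|n|^2)$. For $n=0$ we use $b_0=\psi(1)$ and $\sum_{k\geq1}|b_k|^2=\|\psi-b_0\varphi_{0,0}\|^2$.

\smallskip\noindent
\textbf{Case 2: $|n|^2>\Lambda$.} Only $k=0$ can occur. With $\nu=(|n|^2-\lambda_{n,0})^{1/2}\in(0,|n|]$,
\begin{equation}\label{surf}
\varphi_{n,0}(x)=\varphi_{n,0}(1)\,\frac{\sinh(\nu(1+x))}{\sinh(2\nu)} .
\end{equation}
The quotient is at most $1$, so the normalization gives $\varphi_{n,0}(1)^2\geq(2+1/\sigma)^{-1}$. The quotient decreases with $\nu$, because $t\coth t$ is increasing. It is therefore at least its value at $\nu=|n|$, which is at least $e^{-|n|(1-x)}(1-e^{-2(1+x)})$. The claim follows.
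\end{proof}

\subsection{Well-posedness}
Let $\Hs^k$ be the space of functions whose $x'$-derivatives of order at most $s$ lie in $H^k(\Omega)$. Set
\begin{gather*}
\sX=\Hs^1\times H^{s+5/2},\qquad\E=(L^2_t\Hs^2\cap H^1_t\Hs^0)\times\E_h\subset C^0_t\sX,\\
\mathbb G=L^2_tH^{s+1/2}\cap H^{1/4}_tH^s .
\end{gather*}
Let $\sV$ be the subspace of $\sX$ defined by the last two equations of \eqref{linear}.

\begin{proposition}\label{maxreg}
Let $X^0\in\sV$. Consider \eqref{linear} with right-hand sides $f$ and $g_1+g_2$ in its first two equations. This problem has a solution with $X(0)=X^0$ and
\[
\|X\|_\E\leq\delta^{-C}\big(\|X^0\|_\sX+\|f\|_{L^2_t\Hs^0}+\|g_1\|_{L^2_tH^{s+1}}+\|g_2\|_{\mathbb G}\big).
\]
The solution is unique in $\E$ on each interval $[0,\tau]$. If $c_\alpha(X^0)=0$ whenever $\lambda_\alpha\leq\Lambda$, then
\begin{equation}\label{decay}
\|e^{-t\A}X^0\|_\sX\leq\delta^{-C}e^{-\Lambda t}\|X^0\|_\sX .
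\end{equation}
\end{proposition}

\begin{proof}
Horizontal derivatives commute with the system, so we may argue as if $s=0$. The trace theorem and the relation $\sigma\Delta'h=-y(\cdot,1)$ show that $\sV$ is the form domain of $\A$. The two norms are equivalent up to a factor $\delta^{-C}$, which gives \eqref{decay}.

If $X\in D(\A)$, then $\Delta y\in L^2$ and $\partial_dy(\cdot,1)\in H^1$. Elliptic regularity for the Dirichlet--Neumann problem bounds $y$ in $H^2$. Its trace then bounds $h$ in $H^{7/2}$. By \eqref{Hnorm}, both norms are at most $\delta^{-C}\|(1+\A)X\|_\sH$. When $g_2=0$, the result is now maximal $L^2$ regularity for a nonnegative self-adjoint operator, which holds with absolute constants. This also gives uniqueness.

In general, extend $g_2$ to $t\in\R$ and let $\theta$ be the variable dual to $t$. Define $y^\sharp$ by
\[
\widehat{y^\sharp}(\theta,n,x_d)=\tfrac12(x_d^2-1)\,e^{\mu(x_d-1)}\,\widehat{g_2}(\theta,n),\qquad\mu=(1+|n|^2+|\theta|)^{1/2}.
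\]
Then $y^\sharp$ vanishes at $x_d=\pm1$, and $\partial_dy^\sharp=g_2$ at $x_d=1$. Its norm in $L^2_tH^2\cap H^1_tL^2$ is at most $C\|\mu^{1/2}\widehat{g_2}\|_{L^2}\leq C\|g_2\|_{\mathbb G}$. Subtracting $(y^\sharp,0)$, whose initial value is in $\sV$, reduces the problem to $g_2=0$.
\end{proof}

\section{Controls with a small effect near the interface}\label{s4}

Let $e^{t\Delta}$ be the Dirichlet heat semigroup of $\mathcal C=\T^{d-1}\times(-1,\infty)$, and let $G_t(x,\xi)$ be its kernel. Fix a smooth $\chi_0$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
\chi(x_d)=\chi_0\Big(\frac{1-x_d}\delta\Big),\qquad\beta(x_d)=1-\chi_0\Big(\frac{1-x_d}{2\delta}\Big).
\]
To a control $u\in L^2$ supported in $\{x_d\leq1-4\delta\}$ we associate
\begin{equation}\label{W}
W(t)=\int_0^te^{(t-t')\Delta}u(t')\,dt',\qquad w=\beta W,\qquad f_u=2\beta'\partial_dW+\beta''W .
\end{equation}
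Then $w=0$ for $x_d\geq1-\delta$, and $(\partial_t-\Delta)w=u-f_u$. By interior regularity $f_u$ is smooth, and $u\mapsto f_u$ is bounded from $L^2$ to $L^2_t\Hs^0$. The solution of \eqref{linear} with datum $X^0\in\sV$ splits as
\begin{equation}\label{split}
X^\lin=(w,0)+Z^\lin,
\end{equation}
where $Z^\lin$ is given by Proposition \ref{maxreg} with $f=f_u$ and $g_1=g_2=0$. So the interface feels $u$ only through $f_u$.

In this section and in Section \ref{iter} we replace $\omega$ by a subset of positive measure, so that
\[
\omega\subset S:=\T^{d-1}\times[-1+2\ell_0,1-2\ell_0]\quad\text{for some }\ell_0\in(0,1/4],
\]
and we assume $\delta\leq\ell_0/6$. The letter $D$ denotes quantities of the form
\begin{equation}\label{D}
D=\delta^{-C}\exp\big(C\sqrt\Lambda+C\delta R\big).
\end{equation}
We have $R\leq2\sqrt\Lambda/\delta$ and $1/\sigma\leq R^3$. Hence powers of $R$, $\Lambda$ and $1/\sigma$ can be absorbed both in $D$ and in $e^{CR}$.

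\subsection{A biorthogonal family}
We need the following result \cite{Ves}, \cite[Theorem 4]{AEWZ}. Suppose that $|\partial^\gamma F|\leq M|\gamma|!\,\rho^{-|\gamma|}$ in a ball $B_{2r}\subset\R^d$ for all $\gamma$, and let $E\subset B_r$ have positive measure. Then $\sup_{B_r}|F|\leq C\|F\|_{L^1(E)}^\vartheta M^{1-\vartheta}$, where $C$ and $\vartheta\in(0,1)$ depend only on $d,r,\rho,|E|$.

Let
\[
\mathcal U=\{\xi+i\eta:\ \xi\in\T^{d-1}\times(-1,1-\ell_0),\ |\eta|<\ell_0/4\}.
\]
Cauchy's estimates and a finite chain of balls give $\vartheta\in(0,1)$ such that, for all bounded holomorphic $F$ on $\mathcal U$,
\begin{equation}\label{small}
\sup_S|F|\leq C\|F\|_{L^1(\omega)}^\vartheta\big(\sup_{\mathcal U}|F|\big)^{1-\vartheta}.
\end{equation}

\begin{proposition}\label{bi}
Let $\Lambda\geq1$ and
\[
\mathcal O=\{(t,x)\in(0,\infty)\times\mathcal C:\ x_d\geq1-3\delta\ \text{ or }\ t\geq\Lambda^{-1/2}\}.
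\]
There are functions $p_\alpha\in L^\infty(\omega)$, indexed by the $\alpha$ with $\lambda_\alpha\leq\Lambda$, such that
\[
\int_\omega p_\alpha\overline{\zeta_{\alpha'}}=1_{\alpha=\alpha'}\quad(\lambda_{\alpha'}\leq\Lambda),\qquad\|p_\alpha\|_{L^\infty}\leq e^{CR},\qquad\sup_{(t,x)\in\mathcal O}|e^{t\Delta}p_\alpha(x)|\leq D .
\]
\end{proposition}

\begin{proof}
Consider finite sums
\[
F=\sum_{\lambda_\alpha\leq\Lambda}b_\alpha\zeta_\alpha+\sum_{(t,x)\in\mathcal O}g(t,x)\,G_t(x,\cdot),
\]
and write $\|b\|=\max|b_\alpha|$ and $\|g\|=\sum|g(t,x)|$. We shall prove that
\begin{equation}\label{dual}
\|b\|\leq e^{CR}\|F\|_{L^1(\omega)}+D\|g\| .
\end{equation}

\smallskip\noindent\textbf{Step 1.} \emph{Holomorphic bounds.}
By \eqref{ode}, $|\varphi_{n,k}|+|\varphi_{n,k}'|\leq CR$ at some point of $(-1,1)$. The differential equation then gives $|\zeta_\alpha|\leq e^{CR}$ on $\mathcal U$. The method of images gives
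\[
|G_t(x,\xi+i\eta)|\leq C(1+t^{-d/2})\exp\frac{|\eta|^2-(x_d-\xi_d)^2}{4t}.
\]
If $x_d\geq1-3\delta$, then $x_d-\xi_d\geq\ell_0/2$ on $\mathcal U$, and this is at most $C$. If $t\geq\Lambda^{-1/2}$, it is at most $e^{C\sqrt\Lambda}$. Hence
\begin{equation}\label{holo}
\sup_{\mathcal U}|F|\leq e^{CR}(\|b\|+\|g\|).
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{Fourier coefficients of the kernels.}
Let $(t,x)\in\mathcal O$, $|n|\leq2R$, $|\xi_d|\leq1/2$ and $z=x_d-\xi_d$. The $n$-th Fourier coefficient of $G_t(x,\cdot)$ satisfies
\[
|G_t(x,\cdot)_n(\xi_d)|\leq Ct^{-1/2}e^{-|n|^2t-z^2/4t}=Ct^{-1/2}e^{-|n|z}e^{-(z-2|n|t)^2/4t}.
\]
Suppose first that $x_d\geq1-3\delta$, so that $z\geq3/8$. If $4|n|t\geq z$, then $t^{-1/2}\leq CR$. Otherwise $z-2|n|t\geq z/2$, and the last exponential absorbs $t^{-1/2}$. Suppose next that $t\geq\Lambda^{-1/2}$. Then $t^{-1/2}\leq R$ and $e^{-|n|^2t}\leq e^{-2|n|+\sqrt\Lambda}$. In all cases,
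\begin{equation}\label{kernel}
e^{|n|(1-\xi_d)}|G_t(x,\cdot)_n(\xi_d)|\leq CR\,e^{\sqrt\Lambda+6\delta R}.
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Proof of \eqref{dual}.}
For each $|n|\leq2R$, apply Lemma \ref{mode} with $I=[-1/2,1/2]$ to
\[
\sum_kb_{n,k}\varphi_{n,k}=F_n-\sum g(t,x)\,G_t(x,\cdot)_n .
\]
By \eqref{kernel}, we get $\|b\|\leq e^{CR}\sup_S|F|+D\|g\|$. By \eqref{small}, \eqref{holo} and Young's inequality,
\[
e^{CR}\sup_S|F|\leq e^{C'R}\|F\|_{L^1(\omega)}+\tfrac12(\|b\|+\|g\|).
\]
This proves \eqref{dual}.

\smallskip\noindent\textbf{Step 4.} \emph{Duality.}
By \eqref{dual}, the map $(F|_\omega,g)\mapsto b_\alpha$ is a well-defined linear form on a subspace of $L^1(\omega)\times\ell^1(\mathcal O)$. The Hahn--Banach theorem gives $p_\alpha$ and $v_\alpha$, with $|p_\alpha|\leq e^{CR}$ on $\omega$ and $|v_\alpha|\leq D$ on $\mathcal O$, such that
\[
b_\alpha=\int_\omega\overline{p_\alpha}\,F+\sum g(t,x)\,v_\alpha(t,x).
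\]
Taking $F=\zeta_{\alpha'}$ gives biorthogonality. Taking $F=G_t(x,\cdot)$ gives $e^{t\Delta}\overline{p_\alpha}(x)=-v_\alpha(t,x)$.
\end{proof}

\subsection{One control step}
\begin{proposition}\label{step}
Let $0<\tau\leq1$, $a\geq4/\tau$ and $\Lambda=4a/\tau$. For every real $X^0\in\sV$ there is a real control $u$, supported in $[0,\tau/4]\times\omega$, such that
\[
\|u\|_{L^\infty}\leq e^{CR}\|X^0\|_\sX,\qquad\|f_u\|_{L^2_t\Hs^0}\leq D\|X^0\|_\sX,\qquad\|X^\lin(\tau)\|_\sX\leq De^{-a}\|X^0\|_\sX .
\]
\end{proposition}

\begin{proof}
Note that $4/\tau\leq\sqrt\Lambda$. Assume $\|X^0\|_\sX=1$, so that $|c_\alpha(X^0)|\leq C$. Set
\begin{equation}\label{control}
u(t)=-\frac4\tau\sum_{\lambda_\alpha\leq\Lambda}e^{-\lambda_\alpha t}c_\alpha(X^0)\,p_\alpha\qquad(0<t<\tau/4).
\end{equation}
By \eqref{moment}, $c_\alpha(X^\lin(t))=0$ for $\lambda_\alpha\leq\Lambda$ and $t\geq\tau/4$. This set of conditions is invariant under complex conjugation, so we may replace $u$ by its real part. The first estimate is clear.

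Proposition \ref{bi} gives $|W|\leq D$ on $\{x_d\geq1-3\delta\}$ at all times. In that region $W$, extended by zero to $t<0$, solves the homogeneous heat equation. Interior estimates at scale $\delta$ give the bound on $f_u$.

Since $\tau/4\geq\Lambda^{-1/2}$, Proposition \ref{bi} also gives $|W(\tau/2)|\leq D$ in all of $\mathcal C$. The smoothing of $e^{t\Delta}$ then yields $\|w(3\tau/4)\|_{\Hs^1}\leq D$. By \eqref{split} and Proposition \ref{maxreg}, $X^\lin(3\tau/4)$ lies in $\sV$ with norm at most $D$. We conclude by \eqref{decay}, as $\Lambda\tau/4=a$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s5}

\subsection{Change of variables}\label{change}
Let $u\in L^2$ be supported in $\{x_d\leq1-4\delta\}$. Set
\[
\Psi(t,x)=\big(x',\,x_d+\chi(x_d)h(t,x')\big),\qquad y=\varrho\circ\Psi,\qquad J=1+\chi'h .
\]
In the new variables $\partial_{z_i}$ becomes $\partial_i+b_i\partial_d$, where $b_i=-J^{-1}\partial_i(\chi h)$ for $1\leq i\leq d$. Suppose that
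\begin{equation}\label{flat}
\|h(t)\|_{H^{s+5/2}}<\delta^{C_0},
\end{equation}
with $C_0$ large. Then $J\geq1/2$, and the $b_i$ are small in $H^{s+3/2}(\Omega)$. Since $s+3/2>d/2$, this space multiplies $H^k(\Omega)$ for $0\leq k\leq s+1$. By induction on $k$, composition with $\Psi(t)$ is an isomorphism from $H^k(\Omega(t))$ onto $H^k(\Omega)$ for $0\leq k\leq s+2$, with bounds depending only on $d$.

To make the Gibbs--Thomson law linear, let $Q(h)$ be the function of mean zero such that $\Delta'(h+Q(h))=\kappa(h)$, namely
\[
Q(h)=(\Delta')^{-1}\nabla'\cdot\Big[\big((1+|\nabla'h|^2)^{-1/2}-1\big)\nabla'h\Big].
\]
The map $Q$ is $\frac12$-Lipschitz near $0$ in $H^{s+5/2}$, and $Q(0)=0$. On $\{x_d=1\}$ the Stefan condition becomes $\partial_th+(1+|\nabla'h|^2)\partial_dy=\nabla'h\cdot\nabla'y$. Hence \eqref{stefan} is equivalent to
\begin{equation}\label{trans}
\begin{cases}
\partial_ty-\Delta y=u+\N_1&\text{in }\Omega,\\
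\partial_t(h+Q(h))+\partial_dy=\N_2+\N_3&\text{on }\{x_d=1\},\\
y=0&\text{on }\{x_d=-1\},\\
y=-\sigma\Delta'(h+Q(h))&\text{on }\{x_d=1\},
\end{cases}
\end{equation}
where
\begin{gather*}
\N_1=J^{-1}\chi\,\partial_th\,\partial_dy+\sum_{i=1}^d\big[(\partial_i+b_i\partial_d)^2-\partial_i^2\big]y,\\
\N_2=\partial_tQ(h)+\frac{|\nabla'h|^2\,\partial_th}{1+|\nabla'h|^2},\qquad\N_3=\frac{\nabla'h\cdot\nabla'y(\cdot,1)}{1+|\nabla'h|^2}.
\end{gather*}
These terms involve $y$ only where $x_d\geq1-\delta$. They are therefore unchanged when $y$ is replaced by $y-w$, with $w$ as in \eqref{W}.

We call $X^0=(y^0,h^0)\in\sX$ \emph{compatible} if $\Theta X^0:=(y^0,h^0+Q(h^0))$ belongs to $\sV$. Admissible data satisfying \eqref{flat} give compatible data with $\|X^0\|_\sX\leq C\mathcal E_0$. A \emph{$\delta$-solution} on $[0,\tau]$ is a solution $X$ of \eqref{trans} which satisfies \eqref{flat} and for which $Z=X-(w,0)$ lies in $\E$ on that interval.

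Every $\delta$-solution gives a strong solution, because $w\in L^2_tH^2\cap H^1_tL^2$ is supported where $\Psi$ is the identity. Conversely, a strong solution with admissible datum is a $\delta$-solution as long as \eqref{flat} holds. Near the interface this is the definition. Elsewhere $\varrho-w$ solves the heat equation with the smooth source $f_u$ and a datum in $H^{s+1}$. By local parabolic regularity, it lies in $L^2_tH^{s+2}\cap H^1_tH^s$ in the interior and has the required horizontal derivatives up to the bottom. It remains to compose with $\Psi$.

\subsection{Fixed point argument}
\begin{lemma}\label{quad}
Let $\N=(\N_1,\N_2,\N_3,Q)$, with values in $\mathbb F=L^2_t\Hs^0\times L^2_tH^{s+1}\times\mathbb G\times\E_h$. There is $C$ such that, for $\|Z\|_\E,\|\tilde Z\|_\E\leq\delta^C$,
\[
\|\N(Z)-\N(\tilde Z)\|_{\mathbb F}\leq\delta^{-C}\big(\|Z\|_\E+\|\tilde Z\|_\E\big)\|Z-\tilde Z\|_\E .
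\]
\end{lemma}

\begin{proof}
Since $s+1/2\geq(d-1)/2$, the space $H^r(\T^{d-1})$ multiplies $H^{r'}$ whenever $r>s+1/2$ and $0\leq r'\leq r$. With the tame product estimate, this shows that
\[
\mathbb A=L^2_tH^{s+5/2}\cap H^1_tH^s\cap C^0_tH^{s+3/2}
\]
is a Banach algebra. It contains $h$ and $\nabla'h$ when $h\in\E_h$. Expanding in power series, we see that $Q$ and $\N_2$ are analytic near $0$, with values in $\E_h$ and $L^2_tH^{s+1}$.

The term $\N_1$ is the sum of $J^{-1}\chi(\partial_th-\Delta'h)\partial_dy$ and of terms $P\,\partial_i\partial_dy$ and $P\,\partial_dy$. Here $P$ is a polynomial in $h,\nabla'h,J^{-1},\chi,\chi',\chi''$ which vanishes when $h\equiv0$. For $\|h\|_{\E_h}\leq c\delta$, the functions $P$ and $J^{-1}$ are analytic in $h$ with values in $L^\infty_{t,x_d}H^{s+3/2}_{x'}$, and are bounded by $\delta^{-C}$. This space multiplies $L^2_t\Hs^0$. Moreover,
\[
\|(\partial_th-\Delta'h)\partial_dy\|_{L^2_t\Hs^0}\leq C\|\partial_th-\Delta'h\|_{L^2_tH^{s+1}}\|y\|_{L^\infty_t\Hs^1}.
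\]

For $\N_3$, the trace theorem \cite[Chapter 4, Theorem 2.1]{LM} gives $y(\cdot,1)\in L^2_tH^{s+3/2}\cap H^{3/4}_tH^s$. By interpolation, $\nabla'y(\cdot,1)\in\mathbb G$. It remains to check that $\mathbb A$ multiplies $\mathbb G$. This is clear for the norm of $L^2_tH^{s+1/2}$. Interpolation between $C^{1/2}_tH^s$ and $C^0_tH^{s+3/2}$ gives $\mathbb A\subset C^{3/10}_tH^{s+3/5}$. So, for $P\in\mathbb A$ and $g\in\mathbb G$,
\[
\iint\frac{\|(P(t)-P(t'))g(t')\|_{H^s}^2}{|t-t'|^{3/2}}\,dt\,dt'\leq C\|P\|_{\mathbb A}^2\iint\frac{\|g(t')\|_{H^s}^2}{|t-t'|^{9/10}}\,dt\,dt'\leq C\|P\|_{\mathbb A}^2\|g\|_{\mathbb G}^2 .
\]
This bounds $Pg$ in $H^{1/4}_tH^s$.

Thus $\N$ is holomorphic and bounded by $\delta^{-C}$ on the ball of radius $c\delta$ of the complexification of $\E$. It vanishes to second order at $0$. Cauchy's estimates conclude the proof.
\end{proof}

The next statement requires $f_u$ to be small, but not $u$.

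\begin{proposition}\label{wp}
There is $B=\delta^{-C}$ with the following property. Let $X^0$ be compatible, let $u\in L^2$ be supported in $\{x_d\leq1-4\delta\}$, and suppose that
\[
\epsilon:=\|X^0\|_\sX+\|f_u\|_{L^2_t\Hs^0}\leq1/B .
\]
Then there is a $\delta$-solution on $[0,1]$ with datum $X^0$, unique on each $[0,\tau]$. If $X^\lin$ solves \eqref{linear} with control $u$ and datum $\Theta X^0$, then
\[
\|X-(w,0)\|_\E\leq B\epsilon,\qquad\sup_t\|X(t)-X^\lin(t)\|_\sX\leq B\epsilon^2 .
\]
If $X^0$ comes from an admissible datum, the strong solution is also unique.
\end{proposition}

\begin{proof}
Let $\mathcal S(f,g_1,g_2)$ be the solution from Proposition \ref{maxreg} with zero datum. For $Z\in\E$ with second component $h$, set
\[
\mathcal TZ=Z^\lin+\mathcal S\big(\N_1(Z),\N_2(Z),\N_3(Z)\big)-(0,Q(h)).
\]
By Lemma \ref{quad}, $\mathcal T$ is $\frac12$-Lipschitz on a ball of radius $\rho=\delta^{C_1}$, with $C_1>C_0$. Also $\|\mathcal T0\|_\E=\|Z^\lin\|_\E\leq\delta^{-C}\epsilon$, which is at most $\rho/4$ if $B$ is large. So $\mathcal T$ maps the ball into itself and has a fixed point with
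\[
\|Z\|_\E\leq2\|Z^\lin\|_\E\leq\rho/2,\qquad\|Z-Z^\lin\|_\E\leq\delta^{-C}\|Z\|_\E^2 .
\]
Then $X=Z+(w,0)$ solves \eqref{trans}, and $\Theta X(0)=\Theta X^0$. As $Q$ is a contraction, $X(0)=X^0$. The estimates follow.

Let $\tilde Z$ come from another $\delta$-solution on $[0,\tau]$, equal to $Z$ on $[0,t_0]$ with $0\leq t_0<\tau$. Extend $\tilde Z-Z$ beyond $t_0+\eps$ by even reflection and then by zero. The norm of this extension in $\E$ tends to $0$ with $\eps$. Hence $\tilde Z|_{[0,t_0+\eps]}$ has an extension $Z'$ in the ball. By linear uniqueness, $\mathcal T^kZ'=\tilde Z$ on $[0,t_0+\eps]$ for every $k$. Letting $k\to\infty$ gives $\tilde Z=Z$ there, and uniqueness follows by continuation. The same argument covers strong solutions, since \eqref{flat} persists for a short time after $t_0$.
\end{proof}

\subsection{The iteration}\label{iter}
We return to the setting of Section \ref{s4} and take $\delta=\ell_0/(6\Xi)$. Note that $\delta\leq\sqrt\sigma$.

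\begin{theorem}\label{flatmain}
There are $L,C$, depending on $d,\omega,\sigma_0$, with the following property. Let
\[
a_0=L\big(1/T+\log(\sigma_0/\sigma)\big).
\]
If $X^0$ is compatible and $\|X^0\|_\sX\leq e^{-a_0}$, there is a control with $\|u\|_{L^\infty((0,T)\times\omega)}\leq e^{C\Xi}\|X^0\|_\sX$ to which Proposition \ref{wp} applies. The solution satisfies $X(T)=0$ and $\|h\|_{\E_h}\leq e^{a_0}\|X^0\|_\sX$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{The time intervals.}
In this step the constants do not depend on $L\geq32$. Let $q=3/2$ and $a_j=q^ja_0$. Let $j_*\geq0$ be the first index with $a_{j_*}\geq L\Xi$, and write $a_*=a_{j_*}$. Since $\log(\sigma_0/\sigma)\leq C\Xi$, we have $a_*\leq CL\Xi$.

Choose $\tau_j$ proportional to $q^{-j}+q^{-|j-j_*|}$, with $\sum_{j\geq0}\tau_j=T$. These weights have sum at most $8$, so
\begin{equation}\label{tau}
\tau_j\geq\frac T8\,\frac{a_0}{a_j},\qquad\tau_j\geq\frac T8\min\Big(\frac{a_j}{a_*},\frac{a_*}{a_j}\Big).
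\end{equation}
Put $t_j=\sum_{i<j}\tau_i$ and $\Lambda_j=4a_j/\tau_j$. Let $R_j$ and $D_j$ be the corresponding quantities in Proposition \ref{step}.

The first inequality in \eqref{tau} gives $a_j\tau_j\geq L/8\geq4$, and hence $\sqrt{\Lambda_j}\leq6L^{-1/2}a_j$. The second, with $1/(\sigma T)\leq(a_*/L)^2$, gives $\Lambda_j/\sigma\leq32L^{-2}\max(a_j,a_*)^3$. Therefore
\[
R_j\leq10L^{-1/2}(a_j+a_*).
\]
Also $\delta a_*\leq CL\leq Ca_j$ and $\log(1/\delta)\leq Ca_0/L$. By \eqref{D}, $\log D_j\leq CL^{-1/2}a_j$. We now fix $L$ so large that, for all $j$,
\begin{equation}\label{bounds}
B\leq e^{a_0/20},\qquad D_j\leq e^{a_j/20},\qquad e^{CR_j}\leq e^{(a_j+a_*)/20},
\end{equation}
where $C$ is the constant of Proposition \ref{step}.

\smallskip\noindent\textbf{Step 2.} \emph{Induction.}
Let $X_0=X^0$. Suppose that $X_j$ is compatible and $\|X_j\|_\sX\leq e^{-a_j}$. Let $u_j$ be given by Proposition \ref{step} for the datum $\Theta X_j$ and the parameters $\tau_j,a_j$. As $\|\Theta X_j\|_\sX\leq2\|X_j\|_\sX$,
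\[
\|X_j\|_\sX+\|f_{u_j}\|_{L^2_t\Hs^0}\leq3D_j\|X_j\|_\sX\leq1/B .
\]
Let $X_{j+1}$ be the value at time $\tau_j$ of the $\delta$-solution with datum $X_j$ and control $u_j$. By Propositions \ref{step} and \ref{wp}, and by \eqref{bounds}, it is compatible and
\[
\|X_{j+1}\|_\sX\leq2D_je^{-a_j}\|X_j\|_\sX+9BD_j^2\|X_j\|_\sX^2\leq e^{-a_j/2}\|X_j\|_\sX .
\]
Since $a_{j+1}=3a_j/2$, the induction continues, and $\|X_j\|_\sX\leq e^{a_0-a_j}\|X^0\|_\sX$ for all $j$.

\smallskip\noindent\textbf{Step 3.} \emph{Gluing.}
Set $u=\sum_ju_j(\cdot-t_j)$. By \eqref{bounds},
\begin{align*}
\|u\|_{L^\infty}&\leq\sup_j2e^{(a_j+a_*)/20+a_0-a_j}\|X^0\|_\sX\leq e^{a_*}\|X^0\|_\sX,\\
\|f_u\|_{L^2_t\Hs^0}&\leq\sum_j2D_j\|X_j\|_\sX\leq4e^{a_0/20}\|X^0\|_\sX .
\end{align*}
So Proposition \ref{wp} applies to $(X^0,u)$. It gives a $\delta$-solution $X$ and the bound on $h$.

On $[t_j,t_{j+1}]$ the earlier controls contribute a smooth function to $w$. After a time shift, the restriction of $X$ to this interval is thus a $\delta$-solution with control $u_j$. By uniqueness, $X(t_j)=X_j$. Since $X$ is continuous with values in $\sH$ and $t_j\to T$, we obtain $X(T)=0$.
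\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $e^{-a_0}=(\sigma/\sigma_0)^Le^{-L/T}$. If $C$ is large, \eqref{radius} therefore implies \eqref{flat} at $t=0$ and $\|X^0\|_\sX\leq e^{-a_0}$. Apply Theorem \ref{flatmain} and undo the change of variables.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{s6}

Here $\omega$ is again the original set. The upper bound in (1) follows from Theorem \ref{main}.

\subsection{Lower bounds}
\begin{lemma}\label{tolin}
Every real $X^0\in\sV$ with $y^0\in H^{s+1}(\Omega)$ is steered to zero by \eqref{linear} in time $T$, with a control such that
\[
\|u\|_{L^2}\leq C(\K+1)\|X^0\|_{H^{s+1}\times H^{s+5/2}} .
\]
\end{lemma}

\begin{proof}
Fix $T$, $\sigma$ and $\delta\leq\ell/4$. For small $\eps$, solve $h_\eps+Q(h_\eps)=\eps h^0$ by contraction. The datum $X_\eps=(\eps y^0,h_\eps)$ satisfies $\Theta X_\eps=\eps X^0$. By Section \ref{change}, it comes from an admissible datum with $\mathcal E_0\leq C\eps\|X^0\|_{H^{s+1}\times H^{s+5/2}}$.

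Let $u_\eps$ steer it to rest, with $\|u_\eps\|_{L^2}\leq(\K+1)\mathcal E_0$. By Proposition \ref{wp}, the linear solution with datum $X^0$ and control $u_\eps/\eps$ is $O(\eps)$ at time $T$. Any weak limit point of $u_\eps/\eps$ is the required control.
\end{proof}

\begin{proof}[Proof of (2)]
Let $N=\lceil(\ell/(3\sigma T))^{1/2}\rceil$ and $n=(N,0,\dots,0)$. As $\sigma/T\to0$, we have $N\to\infty$ and $\sigma N\to0$. Lemma \ref{spec} gives $\lambda_{n,0}=(1+o(1))\sigma N^3$. Thus \eqref{surf} holds with $\nu=(1+o(1))N$, and
\[
|\zeta_{n,0}|\leq|\varphi_{n,0}(1)|\,e^{-\nu\ell}\quad\text{on }\omega .
\]
Take $h^0=\cos(Nx_1)$ and $y^0=\sigma N^2\frac{1+x_d}2\cos(Nx_1)$. This datum lies in $\sV$, and its norm in Lemma \ref{tolin} is at most $CN^{s+3}$. Since $\varphi_{n,0}$ has constant sign, $|c_{n,0}(X^0)|\geq c|\varphi_{n,0}(1)|$. Integrating \eqref{moment} with the control of Lemma \ref{tolin}, we find
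\[
\K+1\geq cN^{-s-3}\exp(\nu\ell-\lambda_{n,0}T).
\]
By the choice of $N$, the right-hand side equals $\exp\big((2(\ell/3)^{3/2}+o(1))/\sqrt{\sigma T}\big)$.
\end{proof}

\begin{proof}[Proof of the lower bound in (1)]
By (2), there is $c_0\in(0,1)$ such that the bound holds when $\sigma\leq c_0T$. Otherwise $\Xi\leq C/T$, and it suffices to show that $\K+1\geq ce^{c/T}$.

Let $\phi$ be smooth, supported in a small ball of $\{1-\ell<x_d<1\}$, and equal to $1$ near its center $x^0$. Apply Lemma \ref{tolin} to $X^0=(\phi,0)$. Since $e^{-t\A}$ is a contraction, \eqref{Hnorm} gives $\|y(t)\|_{L^2}\leq C(\K+1)$, uniformly in $\sigma$.

Let $E_t$ be the heat kernel of $\R^d$, and put $\psi=\phi\,E_{2T-t}(\cdot-x^0)$. Then $|(\partial_t+\Delta)\psi|\leq Ce^{-c/T}$ for $0\leq t\leq T$. As $\psi$ vanishes on $\omega$ and $y(T)=0$,
\[
c\leq\int\phi^2E_{2T}(\cdot-x^0)=-\int_0^T\!\!\int_\Omega y\,(\partial_t+\Delta)\psi\leq Ce^{-c/T}(\K+1).\qedhere
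\]
\end{proof}

\subsection{The constant for a layer}
\begin{proof}[Proof of (3)]
Only the upper bound remains. Fix $0<\eps<\min(1/4,\ell'-\ell)$ and $L_1\geq1$. Put
\[
M=(\sigma T)^{-1/2},\qquad\Lambda=L_1M/T .
\]
Below, $o(\cdot)$ refers to $\sigma/T\to0$ with $\eps$ and $L_1$ fixed. Since $1/T=M\sqrt{\sigma/T}$, we have $\sqrt\Lambda=o(M)$, $R=O(M)$ and $\sigma R=o(1)$. We use the width $\delta$ that Theorem \ref{flatmain} assigns to the time $\eps T$. Powers of $1/\delta$, $1/\sigma$ and $1/T$ are $e^{o(M)}$.

Let $I=(1-\ell-\eps,1-\ell)$. Lemma \ref{mode} and the Hahn--Banach theorem give, for each $n$, functions $\tilde p_{n,k}\in L^\infty(I)$ biorthogonal to the $\varphi_{n,k}$ with $\lambda_{n,k}\leq\Lambda$, such that
\[
\|\tilde p_{n,k}\|_{L^\infty}\leq e^{(\ell+\eps)|n|+o(M)} .
\]
For a small compatible $X^0$, let $u$ be the real part of
\[
-\frac1{\eps T}\,1_{((1-3\eps)T,(1-2\eps)T)}(t)\sum_{\lambda_{n,k}\leq\Lambda}e^{-\lambda_{n,k}t}\,c_{n,k}(\Theta X^0)\,\tilde p_{n,k}(x_d)\,e_n(x').
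\]
By Lemma \ref{spec}, $\lambda_{n,k}\geq(1-o(1))\sigma|n|^3$ for $|n|\leq2R$. Hence \eqref{airy} gives
\[
\|u\|_{L^\infty}+\|u\|_{L^2_t\Hs^0}\leq e^{(\gamma_\eps+o(1))M}\|X^0\|_\sX,\qquad\gamma_\eps=\frac{2((\ell+\eps)/3)^{3/2}}{\sqrt{1-3\eps}} .
\]
By \eqref{moment}, the modes of $X^\lin$ with $\lambda_\alpha\leq\Lambda$ vanish at time $(1-2\eps)T$. Proposition \ref{maxreg} then yields
\[
\|X^\lin((1-\eps)T)\|_\sX\leq e^{(\gamma_\eps-\eps L_1+o(1))M}\|X^0\|_\sX .
\]
By Proposition \ref{wp}, the nonlinear state obeys the same bound if $X^0$ is small enough, depending on all the parameters.

We now apply Theorem \ref{flatmain} on the remaining interval, of length $\eps T$. Its cost is at most $e^{(C\eps^{-1/2}+o(1))M}$. If $L_1\geq C\eps^{-3/2}$, the second control obeys the same $L^\infty$ bound as the first. Therefore $\log\K\leq(\gamma_\eps+o(1))M$, and we let $\eps\to0$.
\end{proof}

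\begin{remark}\label{remlin}
Let $d=2$. Theorem \ref{sharp} also holds for the cost of \eqref{linear} with data in $L^2\times H^1$ and controls in $L^2$. The lower bounds were proved on the linear system, and they persist for this weaker norm on the data. For the upper bounds, first let the system evolve freely for a time $\eps T$. This maps $L^2\times H^1$ into $\sV$, with norm polynomial in $1/(\eps\sigma T)$. Then apply Lemma \ref{tolin} with time $(1-\eps)T$. Take $\eps=1/2$ for (1), and let $\eps\to0$ for (3).
\end{remark}

\section{Epilogue}\label{s7}

When the control stays away from the interface, the logarithm of the local cost blows up like $1/T+1/\sqrt{\sigma T}$. The upper bound holds on a ball whose radius is polynomial in $\sigma$. Three questions are left open here.

\begin{enumerate}
\item \textbf{Data of fixed size.} Does \eqref{cost} hold on a ball independent of $\sigma$? Our argument needs the interface to remain in a layer of width of order $\sqrt{\sigma T}$. Going further seems to require a version of Proposition \ref{bi} for a curved, moving interface.

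\item \textbf{Other control sets.} We do not know whether $\sqrt{\sigma T}\log\K$ converges when $\omega$ is, say, a ball.

\item \textbf{Control on the interface.} It is proposed in \cite{GM} to place the control in the Stefan condition. The horizontal mean of $y$ in \eqref{linear} then solves an uncontrolled Dirichlet heat equation. The linearization is therefore not null-controllable, and a positive result would have to use the nonlinear terms.
\end{enumerate}

\end{document}
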